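# OUTER FUNCTIONS WITH EXACT SECOND-ORDER CHAIN RULES AND THE LIMITS OF POINTBASED CRITERIA FOR FULL STABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the second-order qualification condition (SOQC), the chain rule for partial second-order subdifferentials holds as an inclusion. Mordukhovich, Rockafellar, and Sarabi proved that it is an equality for convex piecewise linear outer functions. We determine how far this extends among convex piecewise linear-quadratic functions. Equality holds for every $\mathcal C^2$ inner mapping satisfying SOQC if and only if the second subderivative of the outer function has one of two normal forms. Up to a quadratic form, it is either invariant along the lineality space of its domain, or the squared positive part of a single linear form on a subspace.

For two subclasses, the quadratic penalties of extended nonlinear programming and the sums of a differentiable and a piecewise linear function, the same condition decides whether full stability has a pointbased characterization under SOQC. If it holds, then tilt stability, full stability, and the usual second-order condition are equivalent. If it fails, full stability is not determined even by the entire Taylor series of $\mathcal C^\infty$ data. An example shows that outside these subclasses the stability equivalences can hold without the exact chain rule. We also characterize both properties for convex outer functions with a Lipschitz continuous, semismooth gradient.

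**Key words.** variational analysis, second-order subdifferentials, exact chain rules, full stability, tilt stability, full amenability, extended nonlinear programming

**AMS subject classifications.** 49J52, 90C30, 90C31

## 1. Introduction

Levy, Poliquin, and Rockafellar [6] introduced *full stability* of local minimizers and characterized it through a partial second-order subdifferential of the objective. Consider the composite problem

$$\text{minimize }\ \varphi_0(x,w)+\theta(h(x,w))-\langle v,x\rangle\ \text{ over }x\in\mathbb R^n,\tag{1.1}$$

where $\theta$ is convex and $\varphi_0,h$ are $\mathcal C^2$. Their criterion becomes a necessary and sufficient condition on the data whenever the second-order chain rule for $\theta\circ h$ is an equality.

Building on [9], Mordukhovich, Rockafellar, and Sarabi [10] carried this out in three situations. In the first, $\nabla_xh$ is surjective. In the second, $\theta$ is piecewise linear and the *second-order qualification condition* (SOQC) holds. In the third, $h$ is open and

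$$\theta(z)=\sup_{p\in P}\big\{\langle p,z\rangle-\tfrac12\langle p,Qp\rangle\big\}\tag{1.2}$$

with $P$ polyhedral and $Q$ positive-definite. Only the second result [10, Theorems 4.1 and 5.2(a)] asks nothing of $h$ beyond SOQC. Our goal is to find *all* outer functions with this property in the fully amenable setting of [10].

Some restriction on $\theta$ is needed. The function

$$-\tfrac14x^2+\tfrac12\big(x-r(w)\big)_+^2+\tfrac12\big(-x-r(w)\big)_+^2$$

has an outer function (1.2) with $P=\mathbb R^2_+$ and $Q=I$, for which SOQC is automatic. If $r\equiv0$, the origin is fully stable. If $r(w)=e^{-1/w^2}$, the data have the same Taylor series, but there are two minimizers $\pm2r(w)$.

Our main result, Theorem 4.1, classifies the convex piecewise linear-quadratic (PLQ) functions whose chain rule is always exact under SOQC. There are two families. In the first, the nonsmooth part of $\theta$ involves only variables in which SOQC makes $\nabla_xh$ surjective. The second is exceptional and permits a single rank-one jump of the Hessian. For (1.2) with any positive-semidefinite $Q$, let $T$ be the critical cone of $P$ and let $T_0=T\cap(-T)$. The criterion then reads

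$$Q(T)=Q(T_0)\qquad\text{or}\qquad\dim T\le\dim T_0+1.\tag{1.3}$$

Under (1.3) and SOQC we characterize full stability without openness or full rank. When (1.3) fails, no condition on the derivatives of the data at the reference point can do so.

The sufficiency proof for the first family is the reduction to a surjective Jacobian used in [9, 10], and later in [8, 11] for reducible sets and piecewise linear functions. The new points are the exceptional family and, above all, necessity. In more recent work, Benko and Rockafellar [1] study primal-dual full stability. Gfrerer and Outrata [4, Theorem 4.12] relate it to SOQC together with tilt stability, taking a second-order chain rule as a hypothesis. To our knowledge, the outer functions for which such a hypothesis is automatic have not been classified. That derivatives of low order may fail to decide stability is known for nonlinear programs with dependent constraint gradients, from Klatte and Kummer [5] and Gfrerer and Mordukhovich [3]. The obstruction here is different, since SOQC holds and the multiplier is unique.

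Section 2 collects the tools and reduces the questions to a homogeneous model. Section 3 introduces the normal forms and proves a rigidity lemma. Sections 4 and 5 treat the chain rule and full stability, respectively. Section 6 deals with semismooth gradients.

We follow the notation of [7, 13]. In addition, $t_+=\max\{t,0\}$, $H[z]=\langle Hz,z\rangle$, and $P_L$ is the orthogonal projection onto a subspace $L$. An asterisk denotes the transpose of a matrix or the polar of a cone.

## 2. Second-order tools and the homogeneous model

Fix a proper, lower semicontinuous, convex function $\theta$ on $\mathbb R^m$ and a pair $(\bar z,\bar y)\in\operatorname{gph}\partial\theta$. We consider two classes.

- **The PLQ case:** $\theta$ is piecewise linear-quadratic.
- **The smooth case:** $\nabla\theta$ exists and is Lipschitz continuous near $\bar z$, and it is semismooth at $\bar z$. In particular, $Gd\to(\nabla\theta)'(\bar z;d)$ as $t\downarrow0$, for $G$ in the Clarke Jacobian of $\nabla\theta$ at $\bar z+td$.

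Recall that $q\in\partial^2\theta(\bar z,\bar y)(\zeta)$ means that $(q,-\zeta)$ is a limiting normal to $\operatorname{gph}\partial\theta$ at $(\bar z,\bar y)$. For a function $\varphi(x,w)$, the symbol $\widetilde\partial_x^2\varphi$ denotes the coderivative of $(x,w)\mapsto\partial_x\varphi(x,w)$.

**Definition 2.1** (admissibility and exactness). *A subspace $L\subset\mathbb R^m$ is* admissible *if*

$$\partial^2\theta(\bar z,\bar y)(0)\cap L^\perp=\{0\}.\tag{2.1}$$

*A $\mathcal C^2$ mapping $h\colon\mathbb R^n\times\mathbb R^d\to\mathbb R^m$ with $h(\bar x,\bar w)=\bar z$ is* admissible *if the range of $B:=\nabla_xh(\bar x,\bar w)$ is admissible. This is SOQC. The function $\theta$ is* exact *at $(\bar z,\bar y)$ if, for all $n,d$, all admissible $h$, and all $u\in\mathbb R^n$,*

$$\widetilde\partial^2_x(\theta\circ h)(\bar x,\bar w,B^*\bar y)(u)=\big(\nabla^2_{xx}\langle\bar y,h\rangle u,\nabla^2_{xw}\langle\bar y,h\rangle u\big)+\nabla h^*\,\partial^2\theta(\bar z,\bar y)(Bu),\tag{2.2}$$

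*where the derivatives of $h$ are taken at $(\bar x,\bar w)$.*

For (1.1) with $h$ admissible, put

$$\varphi=\varphi_0+\theta\circ h,\qquad\bar v=\nabla_x\varphi_0(\bar x,\bar w)+B^*\bar y,\qquad A=\nabla^2_{xx}(\varphi_0+\langle\bar y,h\rangle)(\bar x,\bar w).$$

The point $\bar x$ is *fully stable* if, on some ball around $\bar x$, problem (1.1) has a unique minimizer for $(w,v)$ near $(\bar w,\bar v)$, this minimizer equals $\bar x$ at $(\bar w,\bar v)$, and both it and the optimal value are Lipschitz continuous. *Tilt stability* is the same property with $w=\bar w$ fixed.

We use the following published facts. In both of our classes, admissibility implies the first-order qualification condition and uniqueness of the multiplier $\bar y$. This is trivial in the smooth case and is verified after Lemma 2.2 in the PLQ case.

**(F1)** Equality (2.2) holds if $B$ is surjective [9, Theorem 3.1]. Adding a strictly differentiable mapping to a set-valued one adds its adjoint derivative to the coderivative [7, Theorem 1.62].

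**(F2)** The inclusion $\subset$ in (2.2) holds for admissible $h$ [9, Theorem 3.3].

**(F3)** The point $\bar x$ is fully stable if and only if every $(p,q)\in\widetilde\partial_x^2\varphi(\bar x,\bar w,\bar v)(u)$ satisfies $\langle p,u\rangle>0$ when $u\ne0$, and $q=0$ when $u=p=0$. In that case, for $(w,v)$ near $(\bar w,\bar v)$, the minimizer is the only solution of $v\in\partial_x\varphi(x,w)$ near $\bar x$ [6, Proposition 2.2 and Theorem 2.3]. Tilt stability implies that $\partial_x\varphi(\cdot,\bar w)$ is strongly monotone near $(\bar x,\bar v)$ [12, Theorem 1.3].

**(F4)** Let $g$ be convex PLQ and $y\in\partial g(z)$. The second subderivative $d^2g(z|y)$ is convex PLQ with domain
$$C(z,y)=\{\xi\mid g'(z;\xi)=\langle y,\xi\rangle\}=N_{\partial g(z)}(y).$$
On this domain it equals the one-sided second derivative of $g$ along $\xi$. The tangent cone to $\operatorname{gph}\partial g$ at $(z,y)$ is the graph of $\partial(\frac12d^2g(z|y))$. In the PLQ case, $\partial_x\varphi(\cdot,\bar w)$ is proto-differentiable at $(\bar x,\bar v)$, and its derivative is the subdifferential of $u\mapsto\frac12A[u]+\frac12d^2\theta(\bar z|\bar y)(Bu)$ [13, 13.9, 13.14, and 13.40].

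The *model* of $\theta$ at $(\bar z,\bar y)$ is
$$f:=\tfrac12d^2\theta(\bar z|\bar y),\qquad\text{with}\quad K:=\operatorname{dom}f,\quad E:=\operatorname{span}K,\quad U:=K\cap(-K).$$
It is convex and positively homogeneous of degree two. In the smooth case $K=\mathbb R^m$ and $\nabla f=(\nabla\theta)'(\bar z;\cdot)$.

Let $g$ be any convex PLQ function that is positively homogeneous of degree two and whose domain has nonempty interior. Choose a finite family $\mathcal A$ of hyperplanes with intersection $\{0\}$ that cuts $\operatorname{dom}g$ into closed full-dimensional cones $\sigma$, called *chambers*, on which $g=\frac12H_\sigma[\cdot]$ with $H_\sigma$ symmetric. Then

$$\partial g(z)=\operatorname{conv}\{H_\sigma z\mid\sigma\ni z\}+N_{\operatorname{dom}g}(z).\tag{2.3}$$

Write $Dg:=\partial^2g(0,0)$, and let $S(z)$ be the subspace parallel to the affine hull of $\partial g(z)$. Part (ii) below is known; see [10, (4.6)].

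**Lemma 2.2** (second-order subdifferentials of homogeneous PLQ functions).

(i) *We have $H_\sigma\zeta\in Dg(\zeta)$ for all $\sigma,\zeta$, and $\min\{\langle q,\zeta\rangle\mid q\in Dg(\zeta)\}=\min_\sigma H_\sigma[\zeta]$.*

(ii) *The set $Dg(0)$ is the union of the finitely many subspaces $S(z)$. Moreover, $S(z)\perp z$, and $S(0)$ is the orthogonal complement of the lineality space of $\operatorname{dom}g$.*

(iii) *Suppose that chambers $\sigma,\tau$ share a facet with normal $\nu$ and that $H_\sigma-H_\tau$ is not a multiple of $\nu\nu^*$. Then $H_\sigma\zeta+\mathbb R\nu\subset Dg(\zeta)$ for all $\zeta\perp\nu$.*

(iv) *If $q\in Dg(\zeta)$ and $-\zeta\notin\operatorname{dom}g$, then $q-H_\sigma\zeta\perp F$ for some chamber $\sigma$ and some nonzero face $F$ of $\sigma$.*

*Proof.* The graph of $\partial g$ is a finite union of polyhedral cones. Hence $q\in Dg(\zeta)$ if and only if $(q,-\zeta)$ is a regular normal to it at some point $(z,y)$.

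Taking $z\in\operatorname{int}\sigma$ gives $H_\sigma\zeta\in Dg(\zeta)$. In (iii), $(H_\sigma-H_\tau)z$ is a nonzero multiple of $\nu$ at some relatively interior point $z$ of the facet. Near $(z,\frac12(H_\sigma+H_\tau)z)$ the graph is then the subspace $\{(\xi,H_\sigma\xi+t\nu)\mid\xi\perp\nu,\ t\in\mathbb R\}$. Its orthogonal complement yields (iii).

By (F4), $(q,0)$ is a regular normal at $(z,y)$ exactly when $q\in C(z,y)^*=T_{\partial g(z)}(y)$. This cone lies in $S(z)$ and equals it when $y\in\operatorname{ri}\partial g(z)$. By (2.3), each $S(z)$ is spanned by normals to hyperplanes of $\mathcal A$, so there are finitely many. The rest of (ii) follows from $\langle y,z\rangle=2g(z)$ and $\partial g(0)=(\operatorname{dom}g)^*$.

Now let $(q,-\zeta)$ be a regular normal at $(z,y)$. Testing against $(0,y'-y)$ with $y'\in\partial g(z)$ gives $-\zeta\in C(z,y)$. Thus some chamber $\sigma$ contains $z-t\zeta$ for all small $t\ge0$. By (F4) there is a tangent vector $(-\zeta,\eta)$ with $\langle\eta,-\zeta\rangle=H_\sigma[\zeta]$. Testing against it gives $\langle q,\zeta\rangle\ge H_\sigma[\zeta]$, which completes (i).

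In (iv) we have $z\ne0$, because $C(0,y)\subset\operatorname{dom}g$. Let $F$ be the face of $\sigma$ with $z\in\operatorname{ri}F$. By (2.3), $y-Gz\in N_{\operatorname{dom}g}(z)$ for a convex combination $G$ of the matrices $H_\tau$ with $\tau\ni z$. For $r\in\operatorname{span}F$ and small $|t|$, we then have $y+tGr\in\partial g(z+tr)$. Normality gives $\langle q,r\rangle=\langle\zeta,Gr\rangle$. Furthermore,
$$\langle y+tGr,-\zeta\rangle\le g'(z+tr;-\zeta)=\langle H_\sigma(z+tr),-\zeta\rangle,$$
with equality at $t=0$. Hence $\langle Gr,\zeta\rangle=\langle H_\sigma r,\zeta\rangle$, and (iv) follows. ∎

We make two reductions in the PLQ case. First, $\operatorname{gph}\partial f$ is the product of $\operatorname{gph}\partial(f|_E)$ and $\{0\}\times E^\perp$. Therefore

$$Df(\zeta)=D(f|_E)(\zeta)+E^\perp\ \text{ for }\zeta\in E,\qquad Df(\zeta)=\emptyset\ \text{ otherwise}.\tag{2.4}$$

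Chambers and matrices $H_\sigma$ of $f$ will mean those of $f|_E$. If $L$ is admissible for $f$, then $L\cap E$ is admissible for $f|_E$. If $L'\subset E$ is admissible for $f|_E$, then $L'+E^\perp$ is admissible for $f$. In statements about restrictions to admissible subspaces we may thus assume $E=\mathbb R^m$.

Second, a finite union of polyhedra agrees locally with its translated tangent cone. So $\operatorname{gph}\partial\theta$ coincides near $(\bar z,\bar y)$ with $(\bar z,\bar y)+\operatorname{gph}\partial f$, and $\partial^2\theta(\bar z,\bar y)=Df$. The subspace parallel to $\partial\theta(\bar z)$ is $U^\perp$. It lies in $Df(0)$ and contains $N_{\operatorname{dom}\theta}(\bar z)$. Hence admissibility gives the first-order qualification condition and uniqueness of $\bar y$. Multipliers at nearby points consequently converge to $\bar y$. It follows that replacing $\theta$ by $\langle\bar y,\cdot\rangle+f(\cdot-\bar z)$ does not change $\operatorname{gph}\partial_x(\theta\circ h)$ near the reference point.

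Finally, for an admissible subspace $L$, we introduce two curvatures:

$$\begin{aligned}\kappa(\zeta)&:=\inf\{\langle q,\zeta\rangle\mid q\in\partial^2\theta(\bar z,\bar y)(\zeta)\},&&\zeta\in\mathbb R^m,\\ \kappa_L(\zeta)&:=\sup\{c\mid t\mapsto f(z+t\zeta)-\tfrac c2t^2\text{ is convex for all }z\in L\},&&\zeta\in L\cap E.\end{aligned}$$

In the PLQ case, call $\sigma$ *visible* from $L$ if $\sigma\cap L$ has nonempty interior in $L\cap E$. Since $L+U=\mathbb R^m$, the subspace $L$ meets $\operatorname{ri}K$, so the visible chambers cover $K\cap L$. We have $\kappa=\infty$ outside $E$, and Lemma 2.2(i) gives

$$\kappa(\zeta)=\min_\sigma H_\sigma[\zeta]=\kappa_{\mathbb R^m}(\zeta),\qquad\kappa_L(\zeta)=\min_{\sigma\text{ visible}}H_\sigma[\zeta]=\min_{q\in D(f|_L)(\zeta)}\langle q,\zeta\rangle\tag{2.5}$$

on $E$ and $L\cap E$, respectively.

In the smooth case every subspace is admissible. Let $\mathcal H$ be the set of limits of Hessians $\nabla^2\theta(z)$ as $z\to\bar z$. The set $\partial^2\theta(\bar z,\bar y)(\zeta)$ lies between $\mathcal H\zeta$ and its convex hull [13, Theorem 13.52]. Together with the mean value theorem for Clarke Jacobians, this gives

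$$\kappa(\zeta)=\min_{G\in\mathcal H}G[\zeta]\le\kappa_{\mathbb R^m}(\zeta)\le\kappa_L(\zeta)\le\kappa_{\mathbb R\zeta}(\zeta)=2\min\{f(\zeta),f(-\zeta)\}.\tag{2.6}$$

## 3. Two normal forms

**Definition 3.1** (split and one-sided models). *The model $f$ is* split *if $f-\frac12H[\cdot]$ is invariant under translations by $U$ for some symmetric matrix $H$. It is* one-sided *if $K=E$ and, for some symmetric $H$ and some $a\in E$,*

$$f(z)=\tfrac12H[z]+\tfrac12\langle a,z\rangle_+^2\quad\text{for all }z\in E.\tag{3.1}$$

In the PLQ case, $f$ is split exactly when $H_\sigma u$ is independent of $\sigma$ for every $u\in U$. A piecewise linear function has the split model $\delta_K$.

The next lemma explains why only one linear form can occur in (3.1).

**Lemma 3.2** (reciprocity and rigidity). *Let $f$ be convex and positively homogeneous of degree two.*

(i) *If $z,d\in\operatorname{dom}f$ and $t\mapsto f(z+td)-t^2f(d)$ is convex on $[0,\infty)$, then $f'(z;d)\le f'(d;z)$.*

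(ii) *Suppose that $f$ is differentiable on $\mathbb R^m$ and that $t\mapsto f(z+td)-t^2\min\{f(d),f(-d)\}$ is convex for all $z,d$. Then $f$ is one-sided.*

*Proof.* The convex function in (i) has initial slope $f'(z;d)$. Its slope at infinity is
$$\lim_{t\to\infty}t\big(f(d+z/t)-f(d)\big)=f'(d;z).$$
This proves (i).

For (ii), let $\Omega=\{d\mid f(d)\le f(-d)\}$, so that $\Omega\cup(-\Omega)=\mathbb R^m$. By (i),

$$\langle\nabla f(z),d\rangle\le\langle\nabla f(d),z\rangle\quad\text{for all }z\in\mathbb R^m,\ d\in\Omega.\tag{3.2}$$

Equality holds when $z\in\Omega$ as well. Choose a basis $d_1,\dots,d_m$ in $\Omega$ and define $H$ by $Hd_i=\nabla f(d_i)$. The equality case shows that $H$ is symmetric and that $\nabla f(z)=Hz$ on $\Omega$. Thus (3.2) says that $\nabla f(z)-Hz\in\Omega^*$ for every $z$.

The cone $\Omega^*$ is at most a ray. Otherwise some $d$ would have inner products of opposite signs with two of its elements, and neither $d$ nor $-d$ could belong to $\Omega$. If $\Omega^*=\{0\}$, then $f=\frac12H[\cdot]$. If $\Omega^*=\mathbb R_+a$ with $a\ne0$, then $f-\frac12H[\cdot]$ is a nondecreasing function of $\langle a,z\rangle$. It is positively homogeneous of degree two and vanishes on $\Omega$, which contains points with $\langle a,z\rangle<0$. Rescaling $a$ gives (3.1). ∎

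We say that a PLQ model has a *least piece* if $f-\frac12H_\sigma[\cdot]$ is convex on $E$ for some chamber $\sigma$.

**Proposition 3.3** (normal forms for dualizing representations). *Let $\theta$ be given by* (1.2) *with $Q$ symmetric and positive-semidefinite. Put $T=T_P(\bar y)\cap(\bar z-Q\bar y)^\perp$ and $T_0=T\cap(-T)$. Then $f$ has a least piece, and*

$$\kappa(\zeta)=\sup_{p\in T_0}\{2\langle p,\zeta\rangle-Q[p]\}.\tag{3.3}$$

*Moreover, $f$ is split or one-sided if and only if* (1.3) *holds.*

*Proof.* The graph of $\partial\theta$ is described by $z-Qp\in N_P(p)$. Near $(\bar y,\bar z-Q\bar y)$, the graph of $N_P$ is a translate of that of $N_T$ [2, Lemma 2E.4]. Hence $f$ is given by (1.2) with $T$ in place of $P$. By [13, Example 11.18], $K=(T\cap\ker Q)^*$, so
$$E=(T_0\cap\ker Q)^\perp,\qquad U=(T\cap\ker Q)^\perp.$$

Put $T_1=T\cap(QT_0)^\perp$. Minimizing $Q[p-p_0]$ over $p_0\in T_0$ shows that $T=T_0+T_1$. The two summands are $Q$-orthogonal. Therefore $f=f_0+f_1$, where $f_i$ is given by (1.2) with $T_i$ in place of $P$.

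The function $f_0$ is a quadratic form on $E$ and is infinite elsewhere. The function $f_1$ is convex and nonnegative, with zero set $T_1^*$. The lineality space of $T_1$ is $T_0\cap\ker Q$, so $T_1^*$ has nonempty interior in $E$. Thus $f_0$ is a least piece, and (3.3) follows from (2.5).

The model is split exactly when $f_1$ vanishes on $U$. This means $T_1\subset\operatorname{span}(T\cap\ker Q)$, which is equivalent to $QT_1=\{0\}$ and hence to $QT=QT_0$.

If $f$ is one-sided with $a\ne0$, then $T_1^*$ is a half-space of $E$, and so $T=T_0+\mathbb R_+a$. Conversely, let $T=T_0+\mathbb R_+p$ with $p\in T_1$. Either $Qp=0$ and $f$ is split, or $f=f_0+\langle p,\cdot\rangle_+^2/(2Q[p])$ is one-sided. ∎

We shall detect failures of the normal forms on subspaces that meet $K$ only near one direction of $U$.

**Construction 3.4** (steep subspaces). Consider the PLQ case with $E=\mathbb R^m$ and $\{0\}\ne U\ne\mathbb R^m$. Put $V=U^\perp$. Then $K=U+K_0$, where $K_0=K\cap V$ is pointed.

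Call a hyperplane of $\mathcal A$ *vertical* if it contains $U$. The vertical hyperplanes cut $K_0$ into cones. Let $r_1,\dots,r_N$ generate their extreme rays. Call $e\in U$ *generic* if it lies on no nonvertical hyperplane of $\mathcal A$. Fix such an $e$, and fix $c\in V$ with $\langle c,\cdot\rangle>0$ on $K_0\setminus\{0\}$.

For a linear mapping $R\colon V\to U$, let $L_R=\{\xi+R\xi\mid\xi\in V\}$. If $t$ is large and $R$ is close to $t\langle c,\cdot\rangle e$, all nonzero vectors of $K\cap L_R$ have directions close to that of $e$. No nonvertical hyperplane contains such a vector. Consequently, every chamber visible from $L_R$ contains $e$, and every nonzero face of a chamber of $f|_{L_R}$ contains one of the vectors $r_j+Rr_j$.

## 4. Characterization of exact second-order chain rules

**Theorem 4.1** (exactness for PLQ outer functions). *For a convex PLQ function $\theta$ and $\bar y\in\partial\theta(\bar z)$, the following are equivalent:*

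(a) *$\theta$ is exact at $(\bar z,\bar y)$.*

(b) *Equality* (2.2) *holds for $h(x)=\bar z+x$, $x\in L$, whenever $L$ is admissible.*

(c) *The model $f$ is split or one-sided.*

*Proof.* Clearly (a) implies (b). By the second reduction in section 2 and the sum rule, we may assume $\theta=f$ and $\bar z=\bar y=0$.

To prove that (c) implies (a), suppose first that
$$f(z)=\tfrac12H[z]+g(P_Wz)$$
for a convex function $g$ and a subspace $W$ with $W\cap\ker B^*=\{0\}$. Then $P_WB$ maps onto $W$. Applying (F1) to $g\circ P_Wh$ and to $g\circ P_W$ shows that both sides of (2.2) equal
$$\nabla h^*\big(HBu+\partial^2g(0,0)(P_WBu)\big).$$

This covers split models. Indeed, take $W=U^\perp\subset Df(0)$, and choose $H$ with zero $W\times W$ block, so that $g=f|_W$. It also covers one-sided models for which $W=E^\perp+\mathbb Ra$ meets $\ker B^*$ trivially.

In the remaining one-sided case, SOQC gives $E^\perp\cap\ker B^*=\{0\}$, so there is $a'\in a+E^\perp$ with $B^*a'=0$. Write $f=\tilde f+\frac12\langle a',\cdot\rangle_+^2$, where $\tilde f=\frac12H[\cdot]+\delta_E$ is split. The mappings $\partial_x(f\circ h)$ and $\partial_x(\tilde f\circ h)$ differ by
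$$\langle a',h(x,w)\rangle_+\,\nabla_xh(x,w)^*a'.$$
This is a product of two locally Lipschitz factors that vanish at $(\bar x,\bar w)$, so it has strict derivative zero there. Hence the left side of (2.2) is the same for $f$ and $\tilde f$. So is the right side. Since $\langle a',Bu\rangle=0$, both $Df(Bu)$ and $D\tilde f(Bu)$ equal $HBu+E^\perp$ when $Bu\in E$ and are empty otherwise. This proves (a).

It remains to show that (b) implies (c). We may assume $E=\mathbb R^m$. Then (b) says that

$$D(f|_L)(\zeta)=P_L\,Df(\zeta)\quad\text{for all admissible }L\text{ and all }\zeta\in L.\tag{4.1}$$

Let $k=\dim U$. If $k=0$, then $f$ is split, so suppose $k\ge1$.

*Step 1: every $S(z)$ has dimension at most $m-k$.* Let $s=\max_z\dim S(z)$. By Lemma 2.2(ii), the admissible subspaces form a dense open set in the Grassmannian of $s$-dimensional subspaces. For such an $L$, the projection $P_L$ maps any $s$-dimensional $S(z)$ onto $L$. Hence $D(f|_L)(0)=L$ by (4.1).

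Now apply Lemma 2.2(ii) to $f|_L$. One of the finitely many subspaces in that lemma must be $L$. It cannot be attached to a nonzero point, since it is orthogonal to that point. So it is attached to the origin, which means $L\cap U=\{0\}$. Thus $s\le m-k$. Since $S(0)=U^\perp$, in fact $s=m-k$.

*Step 2: the case $k=m$.* Here $s=0$, so $f$ is differentiable and all lines are admissible. By (4.1) and (2.5),
$$\kappa_{\mathbb R^m}(d)=\kappa_{\mathbb Rd}(d)=2\min\{f(d),f(-d)\}.$$
Lemma 3.2(ii) shows that $f$ is one-sided.

*Step 3: a polynomial relation for $0<k<m$.* Use Construction 3.4. By Step 1, there is a nonempty open set $\mathcal O$ of mappings $R$ as in that construction for which $L_R$ is admissible. Let $R\in\mathcal O$, let $\xi\in V\setminus(-K_0)$, and put $\zeta=\xi+R\xi$. Then (4.1) and Lemma 2.2(iv), applied to $f|_{L_R}$, give

$$\prod_{\sigma\ni e}\ \prod_{j=1}^N\big\langle q-H_\sigma\zeta,\ r_j+Rr_j\big\rangle=0\quad\text{for all }q\in Df(\zeta).\tag{4.2}$$

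Suppose $\dim V=1$. Then $N=1$, and just one chamber $\sigma$ contains $e$. For any chamber $\tau$, take $\xi=r_1$ and $q=H_\tau\zeta$. The form $H_\tau-H_\sigma$ vanishes on an open subset of $r_1+U$, and hence everywhere by homogeneity. So $f$ is a quadratic form on $K$ and is split. From now on, $\dim V\ge2$.

*Step 4: all the forms $H_\tau$ agree on $U\times U$.* Fix $\xi\in V\setminus(-K_0)$ that is not parallel to any $r_j$, and put $q=H_\tau\zeta$ in (4.2). The product is a polynomial in $R$ that vanishes on $\mathcal O$, so one of its factors vanishes identically. The values $R\xi$ and $Rr_j$ can be prescribed independently. Thus, for some $\sigma\ni e$ and some $j$,
$$\big\langle(H_\tau-H_\sigma)(\xi+u),\ r_j+u'\big\rangle=0\quad\text{for all }u,u'\in U.$$
The bilinear part shows that $H_\tau$ and $H_\sigma$ agree on $U\times U$. The chambers containing $e$ all contain a neighborhood of $e$ in $U$, so their forms agree there too.

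*Step 5: $H_\tau=H_{\tau'}$ whenever $\tau,\tau'$ share a facet with normal $\nu\notin V$.* Choose $R\in\mathcal O$ with $\langle\nu,r_j+Rr_j\rangle\ne0$ for all $j$. Since $\dim L_R\ge2$, there is a nonzero $\zeta=\xi+R\xi$ orthogonal to $\nu$. As $K_0$ is pointed, we can choose its sign so that $\xi\notin-K_0$.

Relation (4.2) then holds for only finitely many points $q$ of the line $H_\tau\zeta+\mathbb R\nu$. By Lemma 2.2(iii), $H_\tau-H_{\tau'}$ must be a multiple of $\nu\nu^*$. Step 4 and $P_U\nu\ne0$ show that this multiple is zero.

*Step 6: conclusion.* By Step 5, $f$ is a quadratic form on each cone into which the vertical hyperplanes cut $K$. Hence
$$f(u+\xi)=f(u)+\langle u,\ell(\xi)\rangle+f(\xi)\quad\text{for }u\in U,\ \xi\in K_0,$$
where $f|_U$ is a quadratic form and $\ell\colon K_0\to U$ is piecewise linear. The right side is convex in $\xi$. Replace $u$ by $\pm tu$, divide by $t$, and let $t\to\infty$. This shows that $\langle u,\ell(\cdot)\rangle$ is both convex and concave. Therefore $\ell$ is linear and $f$ is split. ∎

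In both normal forms $Df(0)=U^\perp$. Thus exactness also forces SOQC to coincide with nondegeneracy, which is the other conclusion of [10, Theorem 4.1].

**Corollary 4.2** (when openness can be dropped). *The function* (1.2) *with $Q$ positive-semidefinite is exact at $(\bar z,\bar y)$ if and only if* (1.3) *holds. If $Q$ is positive-definite, it is exact at every point of $\operatorname{gph}\partial\theta$ if and only if $\dim P$ exceeds the dimension of the lineality space of $P$ by at most one.*

*Proof.* The first assertion combines Theorem 4.1 with Proposition 3.3. For positive-definite $Q$, condition (1.3) reduces to $\dim T-\dim T_0\le1$. We always have $\dim T\le\dim P$, and $T_0$ contains the lineality space of $P$. Both bounds are attained when $\bar y$ lies in a minimal face of $P$ and $\bar z=Q\bar y$. ∎

## 5. Pointbased criteria for full stability

In our notation, the second-order condition [10, (5.6)] is

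$$A[u]+\kappa(Bu)>0\quad\text{for all }u\ne0.\tag{5.1}$$

By an *admissible problem* we mean (1.1), in any dimensions, with $\varphi_0\in\mathcal C^2$ and $h$ admissible. We first show that if (5.1) does not characterize full stability, then no pointbased condition does.

**Theorem 5.1** (dichotomy for pointbased criteria). *In the PLQ case and in the smooth case, the following properties of $\theta$ at $(\bar z,\bar y)$ are equivalent:*

(a) *In every admissible problem, full stability of $\bar x$ is equivalent to* (5.1).

(b) *In every admissible problem, tilt stability of $\bar x$ implies full stability.*

(c) *For admissible problems with $\mathcal C^\infty$ data, full stability depends only on the Taylor series of $(\varphi_0,h)$ at $(\bar x,\bar w)$.*

(d) *We have $\kappa_L=\kappa$ on $L\cap E$ for every admissible $L$.*

*Proof.* By (F2), (F3), and SOQC, condition (5.1) implies full stability. Full stability in turn implies tilt stability.

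Assume (d), and let $\bar x$ be tilt-stable. Strong monotonicity of $\partial_x\varphi(\cdot,\bar w)$ passes to its proto-derivative. That derivative is the subdifferential of $u\mapsto\frac12A[u]+f(Bu)$, by (F4) in the PLQ case and by direct differentiation in the smooth case. This function is therefore strongly convex. With $L=\operatorname{rge}B$, we obtain $A[u]+\kappa_L(Bu)>0$ whenever $u\ne0$ and $Bu\in E$. By (d), this is (5.1). Thus (d) implies (a), (b), and (c).

Now suppose (d) fails. There are an admissible $L$, a unit vector $\zeta\in L\cap E$, and a number $\gamma$ with
$$\kappa(\zeta)<\gamma<\kappa_L(\zeta).$$
In the smooth case, (2.6) lets us take $L=\mathbb R\zeta$. For $x\in L$ and $w\in\mathbb R$, define
$$\varphi_0(x)=\tfrac12A[x],\qquad A[x]=-\gamma\langle\zeta,x\rangle^2+M\|x-\langle\zeta,x\rangle\zeta\|^2,\qquad h(x,w)=\bar z+x+r(w).$$
The reference point is $(\bar x,\bar w)=(0,0)$, and $\bar v=P_L\bar y$.

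We claim that the origin is fully stable when $r\equiv0$ and $M$ is large. In the PLQ case, $A+H_\sigma$ is then positive-definite on $L\cap E$ for every visible $\sigma$, so the claim follows from (2.5) and (F3). In the smooth case, the second derivative of $t\mapsto\theta(\bar z+t\zeta)$ exists almost everywhere. By semismoothness it tends to $2f(\pm\zeta)>\gamma$ as $t\to0^\pm$. The objective is thus strongly convex near the origin, which again gives the claim. Since (5.1) fails at $u=\zeta$, property (a) fails.

Next, there are points $(z_k,y_k)\to(\bar z,\bar y)$ in $\operatorname{gph}\partial\theta$ and numbers $\gamma_k<\gamma$ such that

$$\theta(z_k+t\zeta)=\theta(z_k)+t\langle y_k,\zeta\rangle+\tfrac12\gamma_kt^2+o(t^2).\tag{5.2}$$

In the PLQ case, take $(z_k,y_k)=(\bar z+z/k,\ \bar y+H_\sigma z/k)$ for large $k$, where $z\in\operatorname{ri}\sigma$ and $H_\sigma[\zeta]=\kappa(\zeta)$. In the smooth case, use the definition of $\mathcal H$.

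Pass to a subsequence with $\|z_k-\bar z\|\le e^{-k}$, and set
$$r(w)=\sum_k\chi\big(4k^2(w-1/k)\big)(z_k-\bar z),$$
where $\chi$ is a $\mathcal C^\infty$ function supported in $[-1,1]$ with $\chi(0)=1$. The summands have disjoint supports. The function $r$ is $\mathcal C^\infty$, and it vanishes at $0$ together with all its derivatives.

For the parameters $(w,v)=(1/k,P_Ly_k)\to(0,\bar v)$, the point $x=0$ is stationary. By (5.2) it is not a local minimizer. Hence the origin is not fully stable, by (F3). This problem has the same Taylor series as the previous one and coincides with it at $w=0$. So (b) and (c) fail. ∎

For the outer functions (1.2), and for another large class, condition (d) reduces to the normal forms.

**Theorem 5.2** (rigidity of the stability criterion). *Let $\theta$ be convex PLQ. Assume that either*

(i) *$f$ has a least piece, or*

(ii) *$\theta$ is the sum of a differentiable convex PLQ function and a convex piecewise linear function.*

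*Then the properties in Theorem* 5.1 *hold if and only if $f$ is split or one-sided.*

*Proof.* We may assume $E=\mathbb R^m$. The normal forms give (4.1), and hence condition (d) by (2.5). For the converse, assume (d).

*Case* (i). Write $f=\frac12H[\cdot]+f_1$, where $H$ is the least piece. The function $f_1$ is convex and nonnegative. Its zero set $Z$ is a closed convex cone with nonempty interior. Let $W=Z\cap(-Z)$. Then $f_1$ is invariant under $W$, and $W\subset U$.

If $W=U$, the model is split. Suppose $W\ne U$. If $W$ is a hyperplane, then $U=\mathbb R^m$, and $f_1$ is a function of one linear form that vanishes on a half-space. So $f$ is one-sided.

It remains to exclude the case in which $W\ne U$ and $\operatorname{codim}W\ge2$. Here each $S(z)$ is a proper subspace of $W^\perp$. Indeed, it equals $U^\perp$ when $z\in W$, and it is orthogonal to $z$ when $z\notin W$. Since $Z^*$ spans $W^\perp$, we can choose $\nu\in\operatorname{ri}Z^*$ outside all these subspaces.

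The hyperplane $L=\nu^\perp$ is admissible, and $L\cap Z=W\ne L$. Every chamber $\sigma$ visible from $L$ therefore contains points of $L$ at which $f_1>0$. So the positive-semidefinite form $H_\sigma-H$ does not vanish identically on $L$. Choose $\zeta\in L$ at which these finitely many forms are all positive. Then $\kappa_L(\zeta)>H[\zeta]=\kappa(\zeta)$, contrary to (d).

*Case* (ii). Here $f$ is the restriction to $K$ of a differentiable function. Write $\nabla f(z)$ for the common value of $H_\sigma z$ over $\sigma\ni z$. By (2.3), $Df(0)=U^\perp$. If $U=\{0\}$, the model is split. If $U=\mathbb R^m$, then (d) for lines and Lemma 3.2(ii) show that it is one-sided.

Otherwise use Construction 3.4, in which every $L_R$ is now admissible. Let $e$ be generic and let $\xi\in K_0\setminus\{0\}$. For small $\varepsilon>0$, the vector $e+\varepsilon\xi$ belongs to the steep subspace with $R=\langle c,\cdot\rangle e/(\varepsilon\langle c,\xi\rangle)$. All chambers visible from it contain $e$. Hence (d) gives

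$$H_\tau[e+\varepsilon\xi]\ge\kappa(e+\varepsilon\xi)=2f(e)+2\varepsilon\langle\nabla f(e),\xi\rangle+O(\varepsilon^2)\tag{5.3}$$

for every chamber $\tau$. The same holds with $-e$ in place of $e$. Letting $\varepsilon\downarrow0$ yields $\kappa(e)=2f(e)=2f(-e)$.

Put $b=\nabla f(e)+\nabla f(-e)$. Taking $\tau\ni-e$ in (5.3) and comparing the terms of order $\varepsilon$ gives $\langle b,\xi\rangle\le0$ on $K_0$. On the other hand, Lemma 3.2(i) gives
$$\langle\nabla f(z),e\rangle\le\langle\nabla f(e),z\rangle,\qquad-\langle\nabla f(z),e\rangle\le\langle\nabla f(-e),z\rangle\qquad(z\in K).$$
Their sum says that $\langle b,\cdot\rangle\ge0$ on $K=U+K_0$. Hence $b=0$, and both inequalities are equalities. It follows that $H_\sigma e=\nabla f(e)$ for every $\sigma$. Generic vectors span $U$, so $f$ is split. ∎

**Corollary 5.3** (full stability without openness or full rank). *Let $\theta$ be given by* (1.2) *with $Q$ positive-semidefinite. If* (1.3) *holds, then in every admissible problem both tilt stability and full stability of $\bar x$ are equivalent to*
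$$A[u]+\sup_{p\in T_0}\{2\langle p,Bu\rangle-Q[p]\}>0\quad\text{for all }u\ne0.$$
*If* (1.3) *fails, there are two admissible $\mathcal C^\infty$ problems with a scalar parameter $w$ and identical Taylor series such that $\bar x$ is fully stable in exactly one of them.*

*Proof.* Combine Proposition 3.3 with Theorem 5.2(i) and the proof of Theorem 5.1. ∎

Theorem 5.2 does not extend to all convex PLQ functions. The pieces of lowest curvature can be spread out so that no admissible subspace avoids them.

**Example 5.4** (a valid stability criterion with an inexact chain rule). In $\mathbb R^3$, parameterize the unit circle in the plane $z_i=0$ by $(\cos\alpha)e_{i+2}-(\sin\alpha)e_{i+1}$, with indices modulo $3$. On each of the three circles take the arcs
$$\alpha\in[-50^\circ,20^\circ],\qquad[70^\circ,140^\circ],\qquad[190^\circ,260^\circ].$$
These nine arcs are pairwise disjoint, because they omit $\alpha=180^\circ$ and $\alpha=270^\circ$. On each circle, the open arcs and their antipodes cover the whole circle.

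For each arc in the plane $z_i=0$, choose a thin simplicial cone
$$\{z\mid z_i\ge0,\ \langle b,z\rangle\ge0,\ \langle b',z\rangle\ge0\},\qquad\|b\|_1,\|b'\|_1\le1,$$
whose facet in that plane is generated by the arc. Take the cones so thin that any two meet only at the origin. Define $g(z)=\min\{z_i,\langle b,z\rangle,\langle b',z\rangle\}$ on each cone and $g=0$ elsewhere. Put
$$\theta(z)=\|z\|^2-g(z)^2,\qquad\bar z=\bar y=0.$$

Each quadratic piece of $\theta$ is convex. Along any line its slope can only jump upward, since $g$ is locally concave where it is positive and $g^2$ is differentiable where $g=0$. So $\theta$ is convex PLQ, and $f=\theta$. It is finite and nondifferentiable, so it is neither split nor one-sided. By Theorem 4.1 it is not exact.

At a point where the three linear forms defining $g$ are equal and positive, $S(z)$ is a plane. Hence the only admissible subspaces are $\mathbb R^3$ and certain planes. The bound on the $\ell^1$-norms gives $\kappa(\zeta)\ge2\|\zeta\|^2-2\|\zeta\|_\infty^2$.

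Let $L$ be an admissible plane, let $0\ne\zeta\in L$, and choose $i$ with $|\zeta_i|=\|\zeta\|_\infty$. The line $L\cap\{z_i=0\}$ meets one of the open arcs on that circle. Moving slightly from this point along $\zeta$ or $-\zeta$, we enter a relatively open subset of $L$ on which $g(z)=z_i$. Therefore
$$\kappa_L(\zeta)\le2\|\zeta\|^2-2\zeta_i^2\le\kappa(\zeta).$$
So all the properties in Theorem 5.1 hold.

## 6. Outer functions with semismooth gradients

Lemma 3.2 does not use polyhedrality. It therefore also settles both questions in the smooth case.

**Theorem 6.1** (exactness and stability in the smooth case). *Let $\theta$ be convex, with a gradient that is Lipschitz continuous near $\bar z$ and semismooth at $\bar z$.*

(i) *The properties in Theorem* 5.1 *hold if and only if $f$ has the form* (3.1) *and $G-H$ is positive-semidefinite for every $G\in\mathcal H$.*

(ii) *The function $\theta$ is exact at $(\bar z,\bar y)$ if and only if $f$ has the form* (3.1) *and $\partial^2\theta(\bar z,\bar y)=Df$.*

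*Proof.* By (2.6), condition (d) of Theorem 5.1 is equivalent to

$$\kappa(d)=2\min\{f(d),f(-d)\}\quad\text{for all }d.\tag{6.1}$$

By Lemma 3.2(ii), this forces (3.1). Given (3.1), the right side of (6.1) is $H[d]$. In view of (2.6), equality then holds exactly when $G[d]\ge H[d]$ for all $G\in\mathcal H$. This proves (i).

For (ii), suppose first that $\theta$ is exact. By semismoothness, the derivative of the Lipschitz function
$$t\mapsto\langle\nabla\theta(\bar z+td)-\bar y-\nabla f(td),d\rangle,$$
where it exists, tends to zero as $t\to0$. So this function has strict derivative zero at $t=0$. Put $f_d(t)=f(td)$. Exactness along the line $\bar z+\mathbb Rd$ gives

$$\{\langle q,d\rangle\mid q\in\partial^2\theta(\bar z,\bar y)(d)\}=Df_d(1).\tag{6.2}$$

Taking minima yields (6.1), and hence (3.1).

If $\langle a,d\rangle\le0$, then $Df_d(1)=\{H[d],\,H[d]+\langle a,d\rangle^2\}$. Thus for $G\in\mathcal H$ the polynomial $(G-H)[d]\cdot(G-H-aa^*)[d]$ vanishes on an open set. It follows that $\mathcal H\subset\{H,H+aa^*\}$.

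Consequently, both $\partial^2\theta(\bar z,\bar y)(d)$ and $Df(d)$ lie in the segment $Hd+[0,1]\langle a,d\rangle a$, on which $q\mapsto\langle q,d\rangle$ is injective. The two sets have the same image under this mapping, by (6.2) and by Theorem 4.1 applied to $f$. So they coincide.

Conversely, assume (3.1) and $\partial^2\theta(\bar z,\bar y)=Df$. The mapping $F=\nabla_x(\theta\circ h)$ is locally Lipschitz, and its directional derivative at $(\bar x,\bar w)$ is
$$F'(\xi,\eta)=\nabla\big(\nabla_x\langle\bar y,h\rangle\big)(\bar x,\bar w)(\xi,\eta)+B^*\nabla f\big(\nabla h(\bar x,\bar w)(\xi,\eta)\big).$$
The graph of $F'$ is the tangent cone to the graph of $F$. Limiting normals to a tangent cone at the origin are limiting normals to the set [13, Proposition 6.27]. Hence $D^*F'(0)(u)\subset D^*F(\bar x,\bar w)(u)$. By Theorem 4.1 and the sum rule, the smaller set is the right side of (2.2). The opposite inclusion is (F2). ∎

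**Example 6.2** (the quadratic penalty for a semidefinite constraint). Let $\theta(Z)=\frac12\|Z_+\|^2$, where $Z_+$ is the projection of a symmetric matrix onto the positive-semidefinite cone. The gradient $Z\mapsto Z_+$ is Lipschitz continuous and semismooth [14]. The formula for its directional derivative in [14] shows that $f(Y)$ is a quadratic form plus $\frac12\|(Y_0)_+\|^2$, where $Y_0$ is the compression of $Y$ to $\ker\bar Z$.

Suppose $\dim\ker\bar Z\ge2$. For $Y_0=\operatorname{diag}(s,t,0,\dots,0)$ we get
$$2f(Y)-2f(-Y)=s|s|+t|t|.$$
This is not of the form $\lambda|\lambda|$ with $\lambda$ linear in $(s,t)$, so (3.1) fails.

Suppose $\dim\ker\bar Z\le1$. Then near $\bar Z$ the function $\theta$ is either smooth, or a smooth function plus $\frac12\lambda(Z)_+^2$ for a simple eigenvalue $\lambda$ vanishing at $\bar Z$. In both cases the condition in Theorem 6.1(i) holds.

Thus (5.1) characterizes full stability for all $\mathcal C^2$ data if and only if $\dim\ker\bar Z\le1$.

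*Remark* 6.3 (remaining cases). Our results do not cover outer functions that are neither PLQ nor differentiable with a Lipschitz continuous, semismooth gradient. In particular, they leave open the indicators of general nonpolyhedral convex sets, and the functions [10, (7.1)] whose dual term is nonquadratic and has a singular Hessian.
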